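# A cube-root barrier for the Hough transform estimator, and the cost of breaking it

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hough transform fits a line to $n$ planar points by finding the cell of the parameter plane that collects the most votes. Dattner (2007) showed that with a line-segment cell and Gaussian measurement errors the estimation error is of order $n^{-1/3}$. We determine, in the same model, when a different choice of cells can improve this exponent.

Our lower bounds concern unweighted votes with ties broken by a data-independent order, and they hold on average over the offset of the line. If the cell has a bounded number of connected components, the order $n^{-1/3}$ cannot be improved. Our main result allows $N\le\exp(n^{1/10})$ arbitrary measurable templates: no function of the winning cell has an error of smaller order than $n^{-1/3}/\log(nN)$. This bound holds in every smooth one-parameter model with sub-Gaussian scores.

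In the other direction, we cut the two tips of Dattner's segment into an explicit, exponentially fine comb. With $\exp(O(n^\alpha))$ cells, $0<\alpha<1$, the error is $O_p(n^{-1/3-\alpha/6}\log n)$. With $\exp(O(n\log n))$ cells it is $O_p(n^{-1/2})$. Hence the exponent $1/3$ can be improved if and only if the logarithm of the number of cells may grow like a power of $n$.

## Notation

| Symbol | Meaning |
|---|---|
| $U_\phi$ | $(\cos\phi,\sin\phi)^T$ |
| $\Theta$ | the parameter space $[0,2\pi)\times[0,\infty)$ |
| $e(z,\theta)$ | the residual $z^TU_\phi-t$ at $\theta=(\phi,t)$ |
| $\mathbb P_m$ | empirical measure of $m$ observations |
| $\langle x\rangle$ | twice the distance from $x$ to the nearest integer |
| $C,\ c$ | positive constants that may change from line to line |

# Chapter 1. Introduction

## 1.1 The Hough transform estimator

The Hough transform (HT) represents a data point $Z_i\in\mathbb R^2$ by the sinusoid $\{(\phi,Z_i^TU_\phi):\phi\in\mathbb R\}$. Fix a compact set $S\subset\mathbb R^2$, called the *cell*. The point $Z_i$ *votes* for $\theta$ if its sinusoid meets $\theta+S$. The set $D_\theta$ of all points that would vote for $\theta$ is the *template*. Given a search set $G\subseteq\Theta$, the HT estimator is

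$$\hat\theta_n=\arg\max_{\theta\in G}H(\theta),\qquad H(\theta)=\sum_{i=1}^n 1\{Z_i\in D_\theta\}.\tag{1.1}$$

Dattner (2007, 2009) studied the segment $S=\{0\}\times[-r/2,r/2]$, whose template is a strip of width $r$. He proved that the estimator is robust and that its error is of order $n^{-1/3}$, although the model permits $n^{-1/2}$.

The parameterization, the size of the cell and its shape are all at the user's disposal. To cover these choices at once, call any ordered list of measurable sets $D_1,\dots,D_N$ an *accumulator*. Its *peak* $\hat a$ is the first index that maximizes

$$H_a=\sum_{i=1}^n1\{Z_i\in D_a\}.\tag{1.2}$$

The sets may depend on $n$ and need not be related to each other. We ask how accurately the line can be recovered from $\hat a$.

## 1.2 Literature survey

**Cube-root asymptotics.** Chernoff (1964) found the rate $n^{-1/3}$ for the modal interval, and Kim and Pollard (1990) developed the general theory. Goldenshluger and Zeevi (2004) applied it to the Cartesian HT with a circular cell, and remarked that other shapes make only a marginal difference. Seo and Otsu (2018) allowed shrinking cells. These results assume a specific local behavior of the mean and variance of the criterion. They do not exclude that some other family of templates does better.

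**Lower bounds.** Cube-root lower bounds for all estimators are known in nonparametric problems, such as threshold estimation [Merkl and Mohammadi (2007)]. Our model is regular and parametric, so the obstruction must come from the counting rule itself. We know of no earlier bound of this kind for arbitrary classes of sets. As in Le Cam (1953), we have to allow a small exceptional set of parameter values.

**Faster estimators.** Known improvements change the procedure. One can weight the votes or smooth the criterion [Kiryati and Bruckstein (1991), Horowitz (1992)], or average estimators computed from subsamples [Shi, Lu and Song (2018), Banerjee, Durot and Sen (2019)]. Our example keeps (1.1) and changes only the cell.

**Techniques.** We use the leave-one-out symmetry familiar from algorithmic stability [Bousquet and Elisseeff (2002)] and the random partitions of Mendel and Naor (2007). Lemma 3.6 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). The comb is a form of pulse-width modulation, and its analysis resembles that of the random energy model [Derrida (1981)].

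## 1.3 Summary

We work in Dattner's Gaussian model. The lower bounds assume data-independent tie-breaking and hold on average over the offset.

Theorem 3.1 shows that cells with boundedly many components cannot improve on $n^{-1/3}$. Theorem 3.2, the main result, shows that an arbitrary accumulator with $N\le\exp(n^{1/10})$ gains at most a factor $\log(nN)$. Theorem 3.3 shows that a dependence on $N$ is unavoidable, and that (1.1) can even reach $n^{-1/2}$. We do not determine the exact power of $\log N$ that can be gained; our results place it between $1/6$ and $1$.

Chapter 2 lists the tools we use. Chapter 3 contains the results and their proofs.

# Chapter 2. Preliminaries

The first theorem collects standard maximal inequalities [Van der Vaart and Wellner (1996), Sections 2.2, 2.6 and 2.14].

**Theorem 2.1** *Let the observations be i.i.d. with law $P$.*

*(a) If $|v_a|\le1$ and $Pv_a^2\le s$ for $a=1,\dots,N$, then*
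$$\mathbb E\max_a|(\mathbb P_m-P)v_a|\le C\Big(\sqrt{s\log(2N)/m}+\log(2N)/m\Big).$$
*If instead $|v_a|\le W$ with $Pe^{W^2/s}\le2$, the bound holds without the last term.*

*(b) For a pointwise measurable VC-subgraph class with envelope $W$,*
$$\mathbb E\sup_v|(\mathbb P_m-P)v|\le C\sqrt{PW^2/m},$$
*where $C$ depends only on the VC index.*

The next result is Lemma 3.1 of Mendel and Naor (2007), applied with radius $\rho/(16L)$. Points at distance zero are identified.

**Theorem 2.2** *Consider a pseudometric space with $N$ points, and let $L\ge1\vee\log N$ and $\rho>0$. There is a random partition into clusters of diameter at most $\rho$ such that each closed ball of radius $\rho/(16L)$ lies in a single cluster with probability at least $1/e$.*

**Theorem 2.3** [Darroch (1964)] *A mode of a sum of independent Bernoulli variables differs from the mean by at most one.*

Both lower bounds end with the following observation.

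**Lemma 2.4** *Let $\chi:\mathbb R\to[0,1]$ be measurable, $I$ a compact interval, $h>0$ and $k\ge1$. Suppose that for each $t\in I$ there are disjoint events $A_0,\dots,A_{k-1}$ and a probability $\Pr_t$ with $\chi(t+jh)\le\Pr_t(A_j)+d(t)$ for all $j$. Then*
$$\int_I\chi\le|I|/k+\int_Id+kh.$$

Indeed, sum over $j$, integrate, and use $\int_I\chi(t+jh)\,dt\ge\int_I\chi-kh$.

# Chapter 3. Limits of the HT estimator

## 3.1 Observation model

**Assumption 1** The observations are i.i.d. copies of
$$Z=t_0U_{\phi_0}+VU_{\phi_0+\pi/2}+\lambda,\qquad\lambda\sim N_2(0,\sigma^2I),$$
where $V$ is independent of $\lambda$, nondegenerate, and $\mathbb EV^2<\infty$. The parameter is $\theta_0=(\phi_0,t_0)\in(0,2\pi)\times(0,\infty)$.

This is the model of Dattner's Theorem 3.2. Equivalently,
$$Z=(t_0+\xi)U_{\phi_0}+XU_{\phi_0+\pi/2},\tag{3.1}$$
where $\xi\sim N(0,\sigma^2)$ is independent of $X$, and $X$ has a positive density and a finite second moment.

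For the lower bounds we fix $\phi_0$, $\sigma$ and the law of $V$, so the cells may depend on them. We write $P_t$ for the law (3.1) with $t_0=t\in\mathbb R$, $f_t$ for its density, and $\Pr_t$ for the law of the sample.

### 3.1.1 Lower bounds

In the first theorem $G$ is either $\Theta$, ordered lexicographically, or a finite set in any order. The estimator $\hat\theta_n$ is the first maximizer in (1.1).

**Theorem 3.1** *Let Assumption 1 hold and fix $J$. For each $n$ take any such search set and any compact cell with at most $J$ connected components. Then for every compact interval $I\subset(0,\infty)$,*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\int_I\Pr\nolimits_t\big(\|\hat\theta_n-(\phi_0,t)\|\le\epsilon n^{-1/3}\big)\,dt=0.$$

Thus Dattner's rate is optimal among connected cells of all shapes and sizes. The proof uses the fact that few points lie near the boundary of a template. For general sets this fails, and a different argument is needed. That argument uses only two properties of the model.

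**Assumption 2** The laws $P_t$, $t\in\mathbb R$, on an arbitrary sample space have positive densities $f_t$, and there is a constant $K$ such that:

(a) for every measurable $D$, the map $t\mapsto P_t(D)$ has a second derivative bounded by $K$;

(b) $|\log(f_{t+h}/f_t)|\le|h|W_t$ for $|h|\le1$, where $P_te^{W_t^2/K}\le2$.

The model (3.1) satisfies Assumption 2 with $W_t(z)=(|z^TU_{\phi_0}-t|+1)/\sigma^2$.

**Theorem 3.2** *Let Assumption 2 hold. For each $n$ take any accumulator with $N=N_n\le\exp(n^{1/10})$ sets, and let $\hat t_n$ be any function of its peak. Then for every compact interval $I$,*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\int_I\Pr\nolimits_t\Big(|\hat t_n-t|\le\frac{\epsilon\,n^{-1/3}}{\log(nN)}\Big)\,dt=0.$$

We make three remarks. First, an accumulator of polynomial size gains at most a factor $\log n$, whatever its templates. The same holds for any empirical risk minimizer with 0–1 loss over a class of polynomial size, in any model satisfying Assumption 2.

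Second, some averaging over $t$ is necessary, since a constant estimator is exact at one point. By Fatou's lemma, the offsets at which either bound is beaten in order form a Lebesgue null set.

Third, the order of the cells is arbitrary. The theorems therefore cover a uniformly random choice among the tied cells of a finite accumulator, and they bound the error of the worst maximizer. They do not cover averaging of tied cells, interpolation of the counts, or data-dependent templates.

### 3.1.2 A cell that breaks the barrier

Fix $r>0$. For $0<\Delta\le r/4$ and $M=e^\ell$ define
$$\tau(y)=1\wedge\frac{(r/2-|y|)_+}{\Delta},\qquad w(y)=\frac{n^{\tau(y)}-1}{n-1},$$
$$B=\{y:\ |y|\le r/2,\ \langle My\rangle\le w(y)\},\qquad S=\{0\}\times B.\tag{3.2}$$
A point $Z$ votes for $\theta$ exactly when $e(Z,\theta)\in B$.

The cell $S$ lies inside Dattner's segment and agrees with it except on two tips of length $\Delta$. Each tip is a comb with period $1/M$, whose teeth fill a fraction of about $w(y)$ of the period. Let $G_M=\{\theta\in\Theta\cap M^{-1}\mathbb Z^2:t\le n\}$. In both cases below, $\log|G_M|\le3\ell$ for large $n$.

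**Theorem 3.3** *Let Assumption 1 hold. Let $d_n$ be the supremum of $\|\theta-\theta_0\|$ over all maximizers $\theta$ in (1.1), for the cell (3.2) and either $G=\Theta$ or $G=G_M$.*

*(a) Let $0<\alpha<1$, $\ell=n^\alpha$ and $\Delta=\frac r4n^{-(1-\alpha)/3}$. Then $d_n=O_p(n^{-1/3-\alpha/6}\log n)$.*

*(b) There is $c_0=c_0(r,\sigma)>0$ such that, if $\Delta$ is fixed and $\ell=\gamma n\log n$ with fixed $0<\gamma\le c_0\Delta$, then $d_n=O_p(n^{-1/2})$.*

The order in (b) is optimal, since $t_0$ is a Gaussian location parameter. The mechanism is as follows. Tiny changes of the angle shift the residuals across the teeth and produce exponentially many nearly independent counts. Their maximum is sharply concentrated, and it behaves like a weighted count. The comb is far too fine to implement; its role is to show where the barrier ends.

**Corollary 3.4** *Let Assumption 1 hold and let $N_n\ge3$. The following are equivalent.*

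*(i) There are $\delta>0$ and accumulators with at most $N_n$ sets such that a function of the peak estimates $t_0$ with error $O_p(n^{-1/3-\delta})$ at every $\theta_0$.*

*(ii) $\liminf_n\log\log N_n/\log n>0$.*

If (ii) holds, apply Theorem 3.3(a) with $G=G_M$ and small $\alpha$. If (ii) fails, then $\log(nN_n)=n^{o(1)}$ along a subsequence. On that subsequence, (i) and dominated convergence contradict Theorem 3.2.

### 3.1.3 Robustness

The comb keeps the robustness of the segment, by Dattner's counting argument. Take $G=\Theta$ and let $k=\max H$. Suppose that fewer than $k$ points are added, or fewer than $k/2$ are replaced. Then every new maximizer receives a vote from an original point, so its offset is at most $\max_i\|Z_i\|+r/2$.

Moreover, $k\ge\#\{i:|\xi_i|\le r/2-\Delta\}$. In case (b), the addition and replacement breakdown points are therefore asymptotically at least $p/(1+p)$ and $p/2$, where $p=\Pr(|\xi|\le r/2-\Delta)$. These bounds approach Dattner's values as $\Delta\downarrow0$.

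## 3.2 Proofs

### 3.2.1 Proof of Theorem 3.1

Fix $k$ and $\epsilon$, and put $h=\epsilon n^{-1/3}$ and $\delta=kh$. Let $Q_t$ be the closed square with center $(\phi_0,t)$ and side $2\delta$.

A point $z$ votes for $(\phi,t)$ if and only if $t\in\{z^TU_{\phi+\alpha}-s:(\alpha,s)\in S\}$. Each component of $S$ contributes a compact interval to this set, and the endpoints of that interval are $\|z\|$-Lipschitz in $\phi$.

Let $\Gamma_t$ consist of those $z$ for which one of these at most $2J$ endpoints, evaluated at $\phi_0$, lies within $\delta(1+\|z\|)$ of $t$. If $z\notin\Gamma_t$, its vote is constant on $Q_t$. Hence the first maximizer over $G\cap Q_t$ is determined by the *censored sample*, in which every point outside $\Gamma_t$ is replaced by a blank.

Let $\Lambda(z)$ be the supremum of $f_s(z)+(\partial_s\sqrt{f_s(z)})^2$ over $s$ within distance one of $I$. By (3.1), $\int(1+\|z\|)\Lambda(z)\,dz<\infty$. Put $m(t)=\int_{\Gamma_t}\Lambda$. Fubini's theorem gives
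$$\int_Im(t)\,dt\le4J\delta\int(1+\|z\|)\Lambda(z)\,dz=C\delta.$$

Suppose that $m(t)\le1/2$ and $|t'-t|\le\delta$. For $x,x'\le1/2$ we have $|\sqrt{1-x}-\sqrt{1-x'}|\le|\sqrt x-\sqrt{x'}|$. So the squared Hellinger distance between the laws of one censored observation under $P_t$ and $P_{t'}$ is at most
$$2\int_{\Gamma_t}(\sqrt{f_t}-\sqrt{f_{t'}})^2\le2\delta^2m(t).$$
Whatever the value of $m(t)$, the total variation distance between the censored samples is therefore at most $d(t)=\sqrt{2n\delta^2m(t)}+2m(t)$.

For $0\le j<k$, let $A_j$ be the event that the first maximizer over $G\cap Q_t$ exists and lies within $h/3$ of $(\phi_0,t+jh)$. These events are disjoint, and $A_j$ occurs whenever $\hat\theta_n$ lies within $h/3$ of that point. Lemma 2.4 gives
$$\limsup_n\int_I\Pr\nolimits_t\big(\|\hat\theta_n-(\phi_0,t)\|\le h/3\big)\,dt\le|I|/k+C(k\epsilon)^{3/2}.$$
Let $\epsilon\downarrow0$ and then $k\to\infty$. ∎

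### 3.2.2 Two lemmas on the peak

In this subsection $Z_1,Z_2,\dots$ are i.i.d. with an arbitrary law $P$, $m\ge3$, and $L\ge\log(mN)$. All constants are absolute. Put
$$q(a,b)=P(D_a\triangle D_b).$$
The counts $H_a$ refer to the first $m$ points.

By Bernstein's inequality there is an event $\Omega$, of probability at least $1-1/m$, on which
$$\tfrac12P(E)-CL/m\le\mathbb P_m(E)\le2P(E)+CL/m$$
for all sets $E=D_a\setminus D_b$. If $H_b\ge H_a-g$, then $\mathbb P_m(D_a\setminus D_b)\le\mathbb P_m(D_b\setminus D_a)+g/m$. Hence on $\Omega$, for $g\ge0$,
$$H_b\ge H_a-g\quad\Longrightarrow\quad q(a,b)\le5P(D_b\setminus D_a)+C(L+g)/m.\tag{3.3}$$

For the first lemma, add to each count a nonrandom *bonus* in $[0,g]$, where $0\le g\le\sqrt m$. Let $a$ be the resulting peak for the first $m$ points, and $b$ the peak for the first $m+1$ points. Define
$$p=\Pr(b\ne a\mid Z_1,\dots,Z_m).$$

**Lemma 3.5** *(a) For $\rho\ge1/m$, $\ \Pr(b\ne a,\ q(a,b)\le\rho)\le CL\sqrt{\rho/m}$.*

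*(b) For $\rho>0$ with $\rho\ge g/m$, $\ \Pr(p>\rho)\le CL/\sqrt{m\rho}$.*

*Proof.* The peak $b$ is a symmetric function of $m+1$ points, and $a$ is independent of $Z_{m+1}$. So for any bounded functions $v_1,\dots,v_N$,
$$\mathbb E[v_b(Z_{m+1})-v_a(Z_{m+1})]\le\mathbb E\max_j(\mathbb P_{m+1}-P)v_j+\mathbb E[Pv_b-Pv_a].\tag{3.4}$$
Also, $b\ne a$ forces $Z_{m+1}\in D_b\setminus D_a$.

First take $v_j=1_{D_j}$. The left side of (3.4) is $\Pr(b\ne a)$. Since $H_b\le H_a+g$, we have $P(D_b)-P(D_a)\le g/m+2\max_j|(\mathbb P_m-P)(D_j)|$. Theorem 2.1(a) yields
$$\Pr(b\ne a)\le C\sqrt{L/m}.\tag{3.5}$$

Next we localize. Let $\kappa_i$ be the probability vector on $\{1,\dots,N\}$ with $\kappa_i(j)$ proportional to $e^{-q(i,j)/\rho}$. Put
$$\bar v_i=\sum_j\kappa_i(j)1_{D_j},\qquad v_i=1_{D_i}-\bar v_i.$$
The normalizing constant of $\kappa_i$ is at least one, and its entropy is at most $\log N$. Therefore
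$$P|v_i|=\sum_j\kappa_i(j)q(i,j)\le1\wedge\rho L\le\sqrt{\rho L}.$$
By Theorem 2.1(a) with $s=\rho L$, and by (3.5), the right side of (3.4) is at most
$$C\big(L\sqrt{\rho/m}+L/m\big)+2\sqrt{\rho L}\,\Pr(b\ne a)\le CL\sqrt{\rho/m}.$$

The triangle inequality gives $\bar v_a\ge e^{-2q(a,b)/\rho}\bar v_b$. Thus at every point of $D_b\setminus D_a$,
$$v_b-v_a=1-\bar v_b+\bar v_a\ge e^{-2q(a,b)/\rho}.$$
The left side of (3.4) is therefore at least $e^{-2}\Pr(b\ne a,\ q(a,b)\le\rho)$. This proves (a).

For (b), we may assume $L/m\le\rho\le1$. If $b\ne a$, then $H_b\ge H_a-g-1$. Moreover, adding any point of $D_b\setminus D_a$ to the first $m$ points would displace $a$, so $P(D_b\setminus D_a)\le p$. By (3.3), on $\Omega\cap\{p\le\rho\}$ we have $q(a,b)\le C\rho$. Part (a) now gives
$$\mathbb E\big[p\,1\{p\le\rho\}1_\Omega\big]\le CL\sqrt{\rho/m}.$$
Applying this with $2^k\rho$ in place of $\rho$,
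$$\Pr(p>\rho)\le\frac1m+\sum_{k\ge1}\frac{CL\sqrt{2^k\rho/m}}{2^{k-1}\rho}\le\frac{CL}{\sqrt{m\rho}}.\qquad∎$$

The second lemma says that templates far from the peak rarely come close to winning.

**Lemma 3.6** *Let $a$ be the peak for $m$ points, without bonuses. For $g\ge1$ and $\rho>0$,*
$$\Pr\big(\exists\,b:\ q(a,b)>\rho,\ H_b>H_a-g\big)\le\frac{CgL^{3/2}}{\sqrt{m\rho}}.$$

*Proof.* We may assume that $g$ is an integer, $\rho\le1$, and $m\rho\ge C_0g^2L^3$ for a large constant $C_0$. In particular $g\le\sqrt m$. Put $\rho'=\rho/(16L)$.

Independently of the data, draw the partition of Theorem 2.2, and color each cluster red or blue by a fair coin. Let $p_k$ be the quantity $p$ of Lemma 3.5 when red indices receive bonus $k$ and blue indices receive none.

Fix a sample in $\Omega$ for which an index $b$ as in the statement exists. Then $a$ and $b$ lie in different clusters. With probability at least $1/(4e)$, the whole ball of radius $\rho'$ around $a$ is blue and $b$ is red.

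In that case $a$ is the peak at bonus $0$ but not at bonus $g$. Choose $k\in\{0,\dots,g-1\}$ such that $a$ is the peak at bonus $k$ and some $b'\ne a$ is the peak at bonus $k+1$. The index $b'$ is red, so $q(a,b')>\rho'$. Also $H_{b'}\ge H_a-g$. If $C_0$ is large, (3.3) gives $P(D_{b'}\setminus D_a)>\rho'/10$. At bonus $k$, any additional point of $D_{b'}\setminus D_a$ displaces $a$. Hence $p_k>\rho'/10$.

The probability in the statement is thus at most
$$\frac1m+4e\sum_{k=0}^{g-1}\Pr(p_k>\rho'/10).$$
Apply Lemma 3.5(b) conditionally on the coloring. ∎

### 3.2.3 Proof of Theorem 3.2

Fix $\epsilon\in(0,1)$ and put $L=\log(nN)$ and $h=\epsilon n^{-1/3}/L$. Constants do not depend on $\epsilon$ or on the accumulator, and all $o(1)$ terms are uniform in $t$. Since $L\le2n^{1/10}$,
$$nh^3L^3=\epsilon^3,\qquad L=o(nh^2),\qquad hL^4\le8n^{-1/30}.\tag{3.6}$$

Let $\Pi_t$ be the law of the peak under $P_t$. We shall prove that, for every compact interval $I$,
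$$\limsup_n\int_I\|\Pi_{t+h}-\Pi_t\|_{TV}\,dt\le C\epsilon^{3/4}.\tag{3.7}$$
This suffices. Apply Lemma 2.4 with $A_j=\{|\hat t_n-t-jh|\le h/3\}$, and (3.7) on a slightly larger interval. We obtain
$$\limsup_n\int_I\Pr\nolimits_t(|\hat t_n-t|\le h/3)\,dt\le|I|/k+Ck\epsilon^{3/4}.$$
Then let $\epsilon\downarrow0$ and $k\to\infty$.

Assumption 2(b) has two consequences. First, $\|P_{t'}-P_t\|_{TV}\le C|t'-t|$. Second, with $u=C\sqrt{\log n}$,
$$|f_{t+h}-f_t|\le2hu\,(f_t\wedge f_{t+h})\quad\text{on }\{W_t\le u\},\tag{3.8}$$
and the complement of this set has mass at most $n^{-2}$ under both laws.

Draw the sample from $P_t$, let $a$ be its peak, and define $q$ with respect to $P_t$.

**Step 1: For most $t$, the drift gives no rival a large advantage.** Put
$$\mu_b=n(P_{t+h}-P_t)(D_b),\qquad R=\max_b(H_b+2\mu_b)-(H_a+2\mu_a)\ge0.$$
We claim that
$$\int_I\mathbb E_tR\,dt\le Cnh^2.\tag{3.9}$$

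Let $\Phi(t)=\mathbb E_t\max_bH_b$. For $t'=t\pm2h$, couple each $Z_i$ maximally with $Z_i'\sim P_{t'}$, and denote the new counts by $H_b'$. Then
$$\mathbb E[H_b'\mid Z_1,\dots,Z_n]=H_b+\sum_iv_b(Z_i),\qquad|v_b|\le(1-f_{t'}/f_t)_+\le2hW_t.$$
Assumption 2(a) gives $nP_tv_b=\pm2\mu_b+O(nh^2)$. By Theorem 2.1(a) and (3.6), the expected maximal deviation of $\sum_iv_b(Z_i)$ from its mean is at most $Ch\sqrt{nL}\le Cnh^2$. Jensen's inequality now yields
$$\mathbb E_t\max_b(H_b\pm2\mu_b)\le\Phi(t\pm2h)+Cnh^2.$$

Since $H_a-2\mu_a\le\max_b(H_b-2\mu_b)$, it follows that
$$\mathbb E_tR\le\Phi(t+2h)+\Phi(t-2h)-2\Phi(t)+Cnh^2.$$
The same coupling shows that $\Phi$ is $Cn$-Lipschitz. When the second difference is integrated over $I$, it telescopes to two integrals of first differences over intervals of length $2h$. Each is $O(nh^2)$, which proves (3.9).

**Step 2: The peak does not move far.** Now couple each $Z_i$ maximally with $Z_i'\sim P_{t+h}$. Replace $Z_i$ by $Z_i'$ at an independent time $T_i$, uniform on $[0,1]$. At time $s$ the sample is i.i.d. with law $P^s=(1-s)P_t+sP_{t+h}$. Denote its counts by $H_b^s$.

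For fixed $s,b,b'$, the increment $(H^s_b-H^s_{b'})-(H_b-H_{b'})$ is a sum of $n$ bounded i.i.d. terms, with total mean $s(\mu_b-\mu_{b'})$. By (3.8), each term has second moment at most $C(hu\,q(b,b')+n^{-2})$.

Apply Bernstein's inequality to all pairs with $q(b,b')>h$ and all $s\in n^{-3}\mathbb Z\cap[0,1]$, using $L\le nh^2$. With probability $1-o(1)$, all these increments differ from their means by at most
$$\eta\sqrt{n\,q(b,b')},\qquad\eta=C\sqrt{huL}.$$
Also with probability $1-o(1)$, no grid interval contains two of the $T_i$. Then every sample on the path occurs at a grid time.

The definition of $R$ gives $\mu_b-\mu_a\le(H_a-H_b+R)/2$, and the right side is nonnegative. Thus, on the events above, every $b$ with $q(a,b)>h$ satisfies at all times
$$H_a^s-H_b^s\ge\tfrac12(H_a-H_b-R)-\eta\sqrt{n\,q(a,b)}.\tag{3.10}$$

For each $k\ge0$ with $2^kh<1$, apply Lemma 3.6 with
$$\rho=2^kh,\qquad g=\epsilon^{-3/4}nh^2+2\eta\sqrt{2^{k+1}nh}+4.$$
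By (3.6), the sum of the resulting probabilities is at most
$$C\epsilon^{-3/4}\sqrt{nh^3L^3}+C\eta L^{3/2}\log n=C\epsilon^{3/4}+o(1).$$
By (3.9), the probability that $R>\epsilon^{-3/4}nh^2$ has integral over $I$ at most $C\epsilon^{3/4}$.

Let $\mathcal E$ be the event that none of these exceptions occurs. We have shown that
$$\int_I\Pr(\mathcal E^c)\,dt\le C\epsilon^{3/4}+o(1).$$
On $\mathcal E$, the right side of (3.10) is at least $2$. Consequently, every sample on the path has its peak within $q$-distance $h$ of $a$, and this remains true if one point is deleted.

**Step 3: The peak does not move at all.** Suppose that $\mathcal E$ holds and the peak changes at time $T_i=s$. Then $Z_i\ne Z_i'$. Consider the peak of the other $n-1$ points. Adding at least one of $Z_i,Z_i'$ changes it. The two templates involved have a symmetric difference of $P_t$-measure at most $2h$, hence of $P^s$-measure at most $Ch$.

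Given $T_i=s$, the other points are i.i.d. with law $P^s$ and independent of $(Z_i,Z_i')$. The laws of $Z_i$ and $Z_i'$, restricted to $\{Z_i\ne Z_i'\}$, have densities that sum to $|f_{t+h}-f_t|$. By (3.8), this measure is at most $2huP^s$ plus a measure of mass $2n^{-2}$.

Apply Lemma 3.5(a) with $P=P^s$, $m=n-1$ and $\rho=Ch$, and sum over $i$. The probability that $\mathcal E$ holds and the peak ever changes is at most
$$n\Big(Chu\,L\sqrt{h/n}+2n^{-2}\Big)\le C\sqrt{nh^3L^3}+o(1)=C\epsilon^{3/2}+o(1),$$
where we used $u\le C\sqrt L$. The peaks at times $0$ and $1$ have laws $\Pi_t$ and $\Pi_{t+h}$. This proves (3.7). ∎

### 3.2.4 Proof of Theorem 3.3

We show that every maximizer nearly maximizes a weighted count, and then analyze that count. Throughout, $n$ is large, and "with high probability" means with probability tending to one.

Split the Gaussian noise so that $Z_i=Y_i+n^{-4}\zeta_i$, where the $\zeta_i$ are i.i.d. $N_2(0,I)$ and independent of $Y=(Y_1,\dots,Y_n)$. With high probability, $\|Z_i\|\le n$ and $\|Z_i-Y_i\|\le n^{-3}$ for all $i$. The function $w$ is $\sqrt n$-Lipschitz. So on this event,
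$$|w(e(Z_i,\theta))-w(e(Y_i,\theta'))|\le n^{-2}/2\qquad\text{if }\|\theta-\theta'\|_\infty\le n^{-4}.\tag{3.11}$$

For $0\le b\le\log n$ and $x\in[0,\infty)^n$ put
$$\psi(b;x)=\sum_i\log\big(1+x_i(e^b-1)\big).$$
Changing each $x_i$ by $O(n^{-2})$ changes $\psi$ by $O(1)$.

**Step 1: Choice of a tilt.** Let $w_i=(w(e(Y_i,\theta_0))-n^{-2})_+$, and define
$$\psi_0(b)=\psi(b;(w_i)_i),\qquad\mathcal I(b)=b\psi_0'(b)-\psi_0(b).$$
Then $\mathcal I(b)$ is the sum over $i$ of the Kullback–Leibler divergences of the $b$-tilted Bernoulli$(w_i)$ law from the untilted one. Each term is at most $b\wedge b^2$.

Points with $\tau(e(Y_i,\theta_0))=0$ contribute nothing. Points with $\tau(e(Y_i,\theta_0))=1$ contribute at most $2n^{-2}$ each. With high probability at most $Cn\Delta$ points remain, so
$$\mathcal I(b)\le Cn\Delta(b\wedge b^2)+1.$$

Also with high probability, at least $cn\Delta$ points have $\tau(e(Y_i,\theta_0))\in[1/3,2/3]$. For these, $n^{-2/3}/4\le w_i\le n^{-1/3}$. At $b=\log n$ their tilted success probabilities tend to one, so each contributes at least $\frac14\log n$. Thus $\mathcal I(\log n)\ge c_0n\Delta\log n$ for some $c_0=c_0(r,\sigma)>0$, and this is at least $\ell$ in both cases of the theorem.

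By continuity, with high probability there is a $Y$-measurable $\beta\le\log n$ such that
$$\mathcal I(\beta)=\ell-14\log n,\qquad\beta\ge\beta_n:=c\Big(\frac{\ell}{n\Delta}\vee\sqrt{\frac{\ell}{n\Delta}}\Big).\tag{3.12}$$
Define
$$\Psi(\theta)=\psi\big(\beta;(w(e(Z_i,\theta)))_i\big).$$

**Step 2: Some count near $\theta_0$ is large.** Let $\theta^*$ be a nearest point of $G_M$ to $\theta_0$, and put
$$\theta_j=\theta^*+(jn^5/M,\,0),\qquad0\le j<Mn^{-10}.$$
These points lie in $G_M$ and within $n^{-4}$ of $\theta_0$. By (3.11),
$$H(\theta_j)\ge T_j:=\#\{i:\langle Me(Z_i,\theta_j)\rangle<w_i\}.$$

Condition on $Y$. For $j\ne j'$, the pair $\big(Me(Z_i,\theta_j),Me(Z_i,\theta_{j'})\big)$ is Gaussian. The smallest eigenvalue of its covariance matrix is $M^2n^{-8}(1-\cos(\phi_j-\phi_{j'}))\ge n^2/4$. By its Fourier series, the density of this pair modulo $\mathbb Z^2$ differs from one by at most $e^{-n}$.

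The pairs are independent over $i$. Hence, up to a uniform factor $1+o(1)$, the probabilities of $(T_j,T_{j'})$ are those of two independent copies of $T$, a sum of independent Bernoulli$(w_i)$ variables.

Let $k$ be a mode of the $\beta$-tilted law of $T$. Its tilted probability is at least $1/(n+1)$, and $|k-\psi_0'(\beta)|\le1$ by Theorem 2.3. Therefore
$$\Pr(T=k)\ge\frac{e^{\psi_0(\beta)-\beta k}}{n+1}\ge\frac{e^{-\mathcal I(\beta)-\beta}}{n+1}\ge\frac{n^{12}}{2M}.$$
So the number of $j$ with $T_j=k$ has conditional mean tending to infinity, and conditional variance of smaller order than its squared mean. By Chebyshev's inequality, such a $j$ exists with high probability. Since $\beta k\ge\psi_0(\beta)+\mathcal I(\beta)-\beta$, we obtain
$$\beta\max_GH\ge\Psi(\theta_0)+\ell-C\log n.\tag{3.13}$$

**Step 3: No count is too large.** If $t>2n$, then $H(\theta)=0$. For $\theta\in\Theta$ with $t\le2n$, make three approximations using fixed nets:

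- $\phi$ by $\bar\phi$, to within $n^{-5}/M$;
- $t$ by $\bar t$, to within $n^{-4}$;
- the fractional part of $Mt$ by $s$, to within $n^{-3}$.

At most $Mn^{14}$ triples $(\bar\phi,\bar t,s)$ are needed. Write $\bar\theta=(\bar\phi,\bar t)$. By (3.11),
$$H(\theta)\le\bar H:=\#\big\{i:\langle MZ_i^TU_{\bar\phi}-s\rangle\le w(e(Y_i,\bar\theta))+n^{-2}\big\}.$$

Given $Y$, the events counted here are independent. By the Fourier argument of Step 2, their probabilities are at most $w(e(Y_i,\bar\theta))+2n^{-2}$. Hence
$$\log\mathbb E[e^{\beta\bar H}\mid Y]\le\psi\big(\beta;(w(e(Y_i,\bar\theta)))_i\big)+2.$$
Markov's inequality, a union bound over the triples and (3.11) give, with high probability,
$$\beta H(\theta)\le\Psi(\theta)+\ell+C\log n\qquad\text{for all }\theta\in\Theta.\tag{3.14}$$
By (3.13) and (3.14), every maximizer $\theta$ of $H$ over $G$ satisfies
$$\Psi(\theta)\ge\Psi(\theta_0)-C\log n.\tag{3.15}$$

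**Step 4: The weighted count.** By the definition of $w$, we have $\Psi(\theta)=\beta\sum_iF(\tau(e(Z_i,\theta)))$, where
$$F(x)=\beta^{-1}\log(1-\kappa+\kappa n^x),\qquad\kappa=\frac{e^\beta-1}{n-1}\in(0,1].$$
The function $F$ is increasing and convex, with $F(0)=0$, $F(1)=1$ and $F'(1)\le2\log n/(1\vee\beta)$. Consequently:

1. $F(\tau(y))$ is an average of indicators $1\{|y|\le a\}$ with $a\in[r/4,r/2]$.
2. On $[0,1]$, $F(x)=\int_{[0,1)}(x-s)_+\,\nu(ds)$ for a positive measure $\nu$ of mass $F'(1)$.

We first bound the mean. Uniformly for $a\in[r/4,r/2]$,
$$\Pr(|\xi|\le a)-\Pr(|\xi+x|\le a)\ge c(x^2\wedge1).$$
The residual $e(Z,\theta)$ is the sum of a $N(0,\sigma^2)$ variable and the independent variable
$$x_\theta=t_0\cos(\phi-\phi_0)+V\sin(\phi-\phi_0)-t.$$

The function $\mathbb E(x_\theta^2\wedge1)$ is continuous on $[0,2\pi]\times[0,\infty)$, vanishes only at $\theta_0$, and tends to one as $t\to\infty$. Near $\theta_0$ it is at least $c\|\theta-\theta_0\|^2$, by Fatou's lemma and the nondegeneracy of $V$. By property 1, with $P$ the law of $Z$ and uniformly in $\beta$,
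$$P\big[F(\tau(e(\cdot,\theta_0)))-F(\tau(e(\cdot,\theta)))\big]\ge c\big(\|\theta-\theta_0\|^2\wedge1\big).\tag{3.16}$$

For the fluctuations, let $\Xi(h)$ be the supremum of $|(\mathbb P_n-P)v|$ over the functions
$$v=\big(\tau(e(\cdot,\theta))-s\big)_+-\big(\tau(e(\cdot,\theta_0))-s\big)_+,\qquad\|\theta-\theta_0\|\le h,\quad s\in[0,1].$$
Their subgraphs are Boolean combinations of boundedly many half-spaces, so the class has bounded VC index. In particular, $\mathbb E\,\Xi(\infty)\le C/\sqrt n$.

Let $h\le1$. By (3.1), $e(Z,\theta)=\xi\cos(\phi-\phi_0)+O(h(1+|X|))$. If $|\xi|\le r/2$ or $|e(Z,\theta)|\le r/2$, it follows that
$$|e(Z,\theta)-\xi|\le\varrho:=Ch(1+|X|).$$
Otherwise $v(Z)=0$. Thus $\int_{-\varrho}^{\varrho}|\tau'(\xi+x)|\,dx$ is an envelope. We have $\mathbb E\,\tau'(\xi+x)^2\le C/\Delta$ for every $x$, and $\xi$ is independent of $X$. So the second moment of this envelope is at most $Ch^2/\Delta$. Theorem 2.1(b) gives
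$$\mathbb E\,\Xi(h)\le Ch/\sqrt{n\Delta}.\tag{3.17}$$

Combine (3.15), (3.16) and property 2. With high probability, every maximizer at distance $d$ from $\theta_0$ satisfies
$$c(d^2\wedge1)\le\frac{C\log n}{n\beta_n}+\frac{2\log n}{1\vee\beta_n}\,\Xi(d).\tag{3.18}$$
The bound on $\Xi(\infty)$ shows that $d_n\to0$ in probability. Put
$$\delta_n=\sqrt{\frac{\log n}{n\beta_n}}+\frac{\log n}{(1\vee\beta_n)\sqrt{n\Delta}}.$$
By (3.17) and Markov's inequality, for large $j$ the probability that (3.18) holds for some $d\in(2^j\delta_n,2^{j+1}\delta_n]$ with $d\le1/2$ is at most $C2^{-j}$. Summing over $j$ gives $d_n=O_p(\delta_n)$.

In case (a), (3.12) gives $\beta_n\ge c\Delta$, so
$$\delta_n\le\frac{C\log n}{\sqrt{n\Delta}}\le Cn^{-1/3-\alpha/6}\log n.$$
In case (b), $\beta_n\ge c\log n$ and $\Delta$ is fixed, so $\delta_n\le Cn^{-1/2}$. ∎

# Bibliography

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47**, 720–757.

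Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16**, 31–41.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35**, 1317–1321.

Dattner, I. (2007). *Statistical properties of the Hough transform estimator.* Master's thesis, University of Haifa.

Dattner, I. (2009). Statistical properties of the Hough transform estimator in the presence of measurement errors. *J. Multivariate Anal.* **100**, 112–125.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613–2626.

Goldenshluger, A. and Zeevi, A. (2004). The Hough transform estimator. *Ann. Statist.* **32**, 1908–1932.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505–531.

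Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kiryati, N. and Bruckstein, A. M. (1991). Antialiasing the Hough transform. *CVGIP: Graph. Models Image Process.* **53**, 213–222.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1**, 277–330.

Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* **9**, 253–275.

Merkl, F. and Mohammadi, L. (2007). Optimal third root asymptotic bounds in the statistical estimation of thresholds. *Ann. Statist.* **35**, 2193–2218.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105–113.

Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* **46**, 344–369.

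Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *J. Amer. Statist. Assoc.* **113**, 1698–1709.

Van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
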